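# Beyond the Smoothness Constant in Accelerated Stochastic Optimization: Iterate Averaging Meets Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic gradient methods reach error $O(LD^2/T^2+\sigma D/\sqrt T)$ on smooth convex composite problems. We show that the first term can be reduced without increasing the second. If the objective is smooth with respect to an unknown matrix $H$, then $L$ can be replaced by a quantity that is at most the geometric mean of the $\lceil\sqrt T\rceil$ largest eigenvalues of $H$ when these are comparable to one another, is never larger than $L$, and is always at most $\operatorname{tr}(H)/\sqrt T$. The noise only needs bounded variance. In particular, the expected error is $O(\operatorname{tr}(H)D^2/T^{5/2}+\sigma D/\sqrt T)$, and the exponent $5/2$ becomes $3$ for isotropic noise in high dimension. The bounds have no dimension or logarithmic factors and require no regularity of the Hessian. The method averages the iterates of an exponential-weights learner and occasionally applies a mini-batched cut, selected by a randomized sequential test.

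## 1. Introduction

We study the gradient complexity of the problem

$$\min_{x\in\mathcal X}\ \ell(x)=f(x)+\phi(x). \tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and $\phi$ is a known convex function. The convex function $f$ is accessed through unbiased gradient estimates of variance at most $\sigma^2$.

For $L$-smooth $f$, Joulani, Raj, György and Szepesvári (2020, Theorem 3 and Corollary 4) combine online averaging with an optimistic learner. After $T$ oracle calls they obtain the expected error of Lan (2012),

$$O\!\left(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}\right). \tag{2}$$

The first term charges the largest curvature in every direction, which is often pessimistic. In logistic regression, for example, the Hessian is dominated by the second-moment matrix $H$ of the features. The usual estimate of $L$, the mean squared feature norm, is the entire trace of $H$.

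Existing ways to exploit such structure have limitations. Spectral and quasi-Newton methods need a quadratic objective or a Lipschitz Hessian, together with more accurate gradient information. Stochastic cutting-plane methods pay for the ambient dimension.

In this paper we prove that, for every $1\le K\le T$, $O(T)$ calls in expectation give expected error

$$O\!\left(\frac{\Lambda_K(H)D^2}{T^2}+\frac{\sigma D}{\sqrt T}+\frac{K\sigma_\infty D}{T}\right). \tag{3}$$

Here $\sigma_\infty\le\sigma$ bounds the noise in any single direction. The spectral quantity $\Lambda_K(H)$, defined in (5), is at most $\min\{\|H\|,\operatorname{tr}(H)/K\}$. Taking $K=1$ recovers (2). Taking $K=\sqrt T$ leaves the noise term of (2) unchanged and replaces $L$ by $\Lambda_{\sqrt T}(H)$.

### 1.1. Contributions and Related Work

We make three contributions.

- We prove (3) for constrained composite problems (Theorem 6). All queries lie in $\mathcal X$, and no values of $f$ are used.
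- For polynomially decaying spectra, we improve the exponent of the first term of (2) under a hard budget of $T$ calls (Corollary 7).
- We give a constant-probability guarantee that requires no knowledge of $H$ or of the Hölder exponent of $f$ (Corollary 8).

| | Noise | Expected error, up to constants |
|---|---|---|
| Lan (2012); Joulani et al. (2020) | bounded variance | $LD^2/T^2+\sigma D/\sqrt T$ |
| Theorem 6 | bounded variance | $\Lambda_{\sqrt T}(H)D^2/T^2+\sigma D/\sqrt T$ |
| Corollary 7(i) | bounded variance | $\operatorname{tr}(H)D^2/T^{5/2}+\sigma D/\sqrt T$ |
| Corollary 7(ii) | isotropic, $d\ge T$ | $\operatorname{tr}(H)D^2/T^{3}+\sigma D/\sqrt T$ |

*Table 1. Rates for Problem (1), with $L=\|H\|$.*

Much of the work around (2) aims to remove prior knowledge of the problem parameters (Kavis et al., 2019; Zhao et al., 2025; Ji and Lan, 2026). For smooth problems, its target is still (2).

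Liu et al. (2023) obtain spectrum-dependent gradient complexities for quadratics and for functions with Lipschitz Hessians. Jiang and Mokhtari (2023) improve on $1/T^2$ with exact gradients and a Lipschitz Hessian, by a dimension-dependent amount. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain $\tilde O(T^{-3})$ rates over the $\ell_1$ ball. Their gain comes from the known shape of the feasible set, whereas ours comes from unknown curvature and holds on a Euclidean ball.

The closest stochastic result is that of Marsden et al. (2025). They reach error $\varepsilon$ in $\tilde O(d+d\sigma^2D^2/\varepsilon^2)$ calls under bounded variance, and in $\tilde O(d+\sigma^2D^2/\varepsilon^2)$ calls under light-tailed isotropic noise. We use their observation that a cut needs high accuracy only in the direction of the optimum. To our knowledge, no published dimension-free bound improves the first term of (2) for general convex objectives with an unknown smoothness matrix while keeping the second under bounded variance alone.

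Several other ingredients are borrowed:

- The averaging analysis follows Cutkosky (2019) and Joulani et al. (2020), with an explicit proximal step in place of optimism.
- The learner is continuous exponential weights with a projection on the mean (van der Hoeven et al., 2018).
- The metric is updated by space dilation along gradient differences (Shor, 1985), and analyzed by a trace and log-determinant argument in the style of Byrd and Nocedal (1989).
- Deterministic combinations of gradient steps and cuts appear in Bubeck and Lee (2016) and in arXiv:2612.37288. The latter also derives a margin for its cuts from smoothness.
- Our random batch sizes are related to randomized multilevel estimation (Blanchet and Glynn, 2015).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|z\|_M^2=z^\top Mz$, and $z_\pm=\max\{\pm z,0\}$. We fix a minimizer $x^*$ and write $\Delta(x)=\ell(x)-\ell(x^*)$. The standard deviation under $u\sim p$ is denoted by $\operatorname{sd}_p$.

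## 2. Preliminaries

We assume that $\phi$ is finite and lower semicontinuous on $\mathcal X$, and that $f$ is convex on a neighborhood of $\mathcal X$ with a measurable subgradient selection $f'$.

**Smoothness.** For some $H\succ0$ and $\delta\ge0$, we require

$$\|f'(x)-f'(y)\|_{H^{-1}}^2\le\langle f'(x)-f'(y),x-y\rangle+\delta\qquad(x,y\in\mathcal X). \tag{4}$$

The Euclidean smoothness condition of Joulani et al. (2020, Eq. (2)) implies (4) with $H=LI$ and $\delta=0$. More generally, (4) holds with $\delta=0$ if $0\preceq\nabla^2f\preceq H$ on $\mathbb R^d$. Positive $\delta$ will cover non-smooth functions.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and define

$$\Lambda_K=\Lambda_K(H)=\max_{1\le k\le d}\big(e^{-K}\lambda_1\cdots\lambda_k\big)^{1/k}. \tag{5}$$

The definition gives $\Lambda_K\le\lambda_1$ and $\sum_i(\log(\lambda_i/\Lambda_K))_+\le K$. If $\lambda_i\le ai^{-\kappa}$ with $\kappa\ge0$, then $k!\ge(k/e)^k$ gives

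$$\Lambda_K\le a\sup_{k>0}e^{-K/k}(e/k)^\kappa\le a(\kappa/K)^\kappa, \tag{6}$$

with $0^0=1$. Since $\lambda_i\le\operatorname{tr}(H)/i$, we always have $\Lambda_K\le\operatorname{tr}(H)/K$.

**The oracle.** A call at $x\in\mathcal X$ returns $f'(x)+\xi$, using fresh randomness independent of the algorithm's coins. We assume

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \mathbb E\,\xi\xi^\top\preceq\sigma_\infty^2I.$$

The choice $\sigma_\infty=\sigma$ is always valid. Isotropic noise has $\sigma_\infty=\sigma/\sqrt d$.

**Log-concave distributions.** Fix $v>0$. Call a density *admissible* if it is proportional to $\exp(-\|u\|^2/(2v)-V(u))$ with $V$ convex and Lipschitz. Its one-dimensional marginals are log-concave.

**Lemma 1.** *Let $Y$ be a centered log-concave random variable with standard deviation $s>0$, and let $p$ be admissible with mean $x$.*

*(a) $\mathbb P(Y\le0)\ge1/e$, and the density of $Y$ is at most $1/s$.*

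*(b) If $s\le1/8$, then $\log\mathbb Ee^Y\le s^2$.*

*(c) $\operatorname{Cov}(p)\preceq vI$, and $\log\mathbb E_pe^{\langle\theta,u-x\rangle}\le v\|\theta\|^2/2$ for all $\theta$.*

*Proof.* Part (a) and the tail bound $\mathbb P(|Y|>ts)\le e^{1-t}$ are Lemmas 5.4, 5.5 and 5.7 of Lovász and Vempala (2007). The tail bound gives $\mathbb E|Y|^k\le e\,k!\,s^k$. Hence, for $s\le 1/8$,

$$\mathbb Ee^Y\le1+s^2/2+es^3/(1-s)\le1+s^2 .$$

The covariance bound is the inequality of Brascamp and Lieb (1976). It also applies to every exponential tilt of $p$, so the log moment generating function has Hessian at most $vI$. ∎

**Exponential weights.** Given an admissible $p$ and a concave Lipschitz function $\chi$, let $\tilde p\propto pe^\chi$. Choose $\theta$ to minimize

$$F(\theta)=\log\mathbb E_{\tilde p}e^{\langle\theta,u\rangle}-\min_{x\in\mathcal X}\langle\theta,x\rangle .$$

A minimizer exists, because $\tilde p$ has full support and $\mathcal X$ is bounded, which makes $F$ coercive. Define $\operatorname{Update}(p,\chi)$ to be the density proportional to $\tilde p(u)e^{\langle\theta,u\rangle}$.

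**Lemma 2.** *The density $p^+=\operatorname{Update}(p,\chi)$ is admissible and has its mean in $\mathcal X$. For every nondegenerate Gaussian $Q$ with mean $x^*$,*

$$\mathrm{KL}(Q\|p^+)\le\mathrm{KL}(Q\|p)+\log\mathbb E_pe^\chi-\mathbb E_Q\chi .$$

*Proof.* Admissibility is immediate. The optimality condition for $\theta$ says that the mean of $p^+$ belongs to $\arg\min_{x\in\mathcal X}\langle\theta,x\rangle$. The display is an identity with $\tilde p$ in place of $p^+$. Finally, $\mathbb E_Q\log(p^+/\tilde p)\ge-F(\theta)\ge-F(0)=0$. ∎

## 3. Acceleration with Averaging and Occasional Cuts

Algorithm 1 maintains an average $\bar x$ with total weight $A$, a learner's density $p$, a metric $N$, and an accuracy scale $\varepsilon_t$. It uses a small absolute constant $\gamma$. In the proofs, $c>0$ and the constants in $O(\cdot)$ are absolute and independent of $\gamma$. We fix $\gamma$ last.

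> **Algorithm 1: Averaging with occasional cuts**
>
> **Input:** $D$; reals $1\le K\le n$; a floor $\varepsilon_{\min}\ge0$; a positive $\varepsilon_1\ge\varepsilon_{\min}$; a point $x_1\in\mathcal X$.
>
> Set $\beta=K/n$, $v=D^2/K$, $A=0$, $\bar x=x_1$, $N=I$ and $p=\mathcal N(x_1,vI)$.
>
> For $t=1,2,\dots$ do the following. State variables that are not updated keep their values.
>
> 1. Let $x$ be the mean of $p$. Let $\alpha$ be the largest number with $\alpha\le\beta/\varepsilon_t$ and $\alpha^2\le(A+\alpha)\beta/(n\varepsilon_t)$. Set
> $$A'=A+\alpha,\qquad \eta=\frac{\gamma A'}{v\alpha^2},\qquad y=\frac{A\bar x+\alpha x}{A'},\qquad \|z\|_*^2=\frac{A'}{\eta}\|z\|_{N^{-1}}^2 .$$
> 2. Query $g$ at $y$. Compute $w=\arg\min_{u\in\mathcal X}\{\langle g,u\rangle+\phi(u)+\frac\eta2\|u-y\|_N^2\}$, and query $g'$ at $w$.
> 3. Set $s=w-y$, $h=g'-g$, $P=A'\eta\|s\|_N^2$ and $\rho=\min\{1,\sqrt{P+\beta}\}$. Write $G(z)=z-g-\eta Ns$.
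> 4. **Metric step.** If $\|h\|_*^2>P/8+\gamma\beta$, set $N\leftarrow N+\beta hh^\top/\|h\|_{N^{-1}}^2$ and $\varepsilon_{t+1}=2\varepsilon_t$.
> 5. **Averaging step.** Otherwise, if $\operatorname{sd}_p(\alpha\langle G(g'),u\rangle)\le\rho/16$, query $g''$ at $w$ and set
> $$p\leftarrow\operatorname{Update}\big(p,\ \alpha\langle G(g''),x-\cdot\rangle\big),\qquad \bar x\leftarrow w,\qquad A\leftarrow A'.$$
> Also set $\varepsilon_{t+1}=\varepsilon_t/2$ if this is at least $\varepsilon_{\min}$.
> 6. **Repair step.** In the remaining case, run Algorithm 2 with probability $\rho$.

> **Algorithm 2: Descend or cut**
>
> Set $q=2^{-10}$, $\vartheta=2^{-23}$, $\omega=512/\rho$ and $J=\lceil\log_2\rho^{-2}\rceil$. Draw $U$ uniformly from $[0,1]$.
>
> 1. For $j=0,\dots,J$, let $\hat g_j$ be the mean of $2^j$ fresh calls at $w$, and set
> $$\hat m_j=\alpha\langle G(\hat g_j),x-y\rangle-\frac{AP}{2A'},\qquad \theta_j=\vartheta\rho\,2^{3(J-j)/4}.$$
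> If $\hat m_j+2\theta_j<U$, **descend**: set $\bar x\leftarrow\bar x+q(w-\bar x)$ and return.
> 2. If all tests pass, **cut**: let $\hat g$ be the mean of $2^J$ fresh calls at $w$, and set
> $$p\leftarrow\operatorname{Update}\Big(p,\ -\big(\tfrac1{32}-\omega\alpha\langle G(\hat g),x-\cdot\rangle\big)_+\Big).$$

Averaging steps give the learner a linear loss, so their noise cancels to first order. A cut is nonlinear and needs a batch, but it can remove a constant fraction of the mass of $p$.

A cut may discard $x^*$ when $w$ is better than $\bar x$, and in that case we should descend instead. Deciding between the two with a full batch every time would cost too much. The random threshold $U$ keeps the expected cost of the decision proportional to the expected progress.

Throughout the analysis we assume

$$\varepsilon_{\min}\ge\gamma^{-2}\Big(\frac{\sigma D}{\sqrt n}+\frac{K\sigma_\infty D}{n}\Big), \tag{7}$$

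and we consider a target accuracy

$$\varepsilon\ge\max\Big\{\varepsilon_{\min},\ \gamma^{-2}\Big(\frac{\Lambda_KD^2}{n^2}+n\delta\Big)\Big\}. \tag{8}$$

The potential is

$$\Phi=A\,\Delta(\bar x)+\mathrm{KL}(Q\|p),\qquad Q=\mathcal N(x^*,vN^{-1}).$$

It is nonnegative, and initially $\Phi=\|x^*-x_1\|^2/(2v)\le K/2$. We write $\Phi^+$ for its value after the current iteration.

Let $\xi,\xi'$ be the errors in $g,g'$, and set

$$\bar G=G(f'(w)),\qquad Z=\frac{v\alpha^2}{\gamma}\big(\|\xi\|^2+\|\xi'\|^2\big),\qquad r=2\gamma\beta+2Z .$$

Since $N\succeq I$ and $A'/\eta=v\alpha^2/\gamma$, we have $\|\xi\|_*^2+\|\xi'\|_*^2\le Z$. From (7) and $\alpha\le\beta/\varepsilon_t$, conditionally on the start of an iteration,

$$v\alpha^2\sigma^2\le\gamma^4\beta,\qquad \alpha\sigma_\infty D\le\gamma^2,\qquad \mathbb EZ\le2\gamma^3\beta,\qquad \mathbb Er\le6\gamma\beta . \tag{9}$$

Let $\mathbb E'$ denote expectation conditional on everything up to and including $g'$. This information determines the type of the step. We give one lemma for each type.

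**Lemma 3 (Averaging).** *In an averaging or repair step, for all $u\in\mathcal X$,*

$$\ell(w)-\ell(u)\le\langle\bar G,y-u\rangle-\frac{P/2-r}{A'} . \tag{10}$$

*In an averaging step, $\mathbb E'[\Phi^+-\Phi]\le\beta+2r$.*

*Proof.* By the optimality condition for $w$, the vector $\bar G=h-\xi'-\eta Ns$ is a subgradient of $\ell$ on $\mathcal X$ at $w$. Hence $\ell(w)-\ell(u)\le\langle\bar G,y-u\rangle+\langle\bar G,s\rangle$. As the condition in line 4 is false,

$$A'\langle\bar G,s\rangle\le\|h-\xi'\|_*\sqrt P-P\le2\|h\|_*^2+2Z-\tfrac34P\le r-P/2 .$$

This proves (10).

Now add (10) at $u=\bar x$ with weight $A$ and at $u=x^*$ with weight $\alpha$:

$$A'\Delta(w)-A\Delta(\bar x)\le\alpha\langle\bar G,x-x^*\rangle-P/2+r .$$

For $\chi(u)=\alpha\langle G(g''),x-u\rangle$ we have $\mathbb E'\mathbb E_Q\chi=\alpha\langle\bar G,x-x^*\rangle$. Split $G(g'')=G(g')+(g''-g')$. The Cauchy–Schwarz inequality and Lemma 1(b,c) give

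$$\log\mathbb E_pe^\chi\le\rho^2/128+v\alpha^2\|g''-g'\|^2 .$$

The conditional expectation of the right-hand side is at most $(P+\beta)/128+\gamma^4\beta+\gamma Z$. Lemma 2 finishes the proof. ∎

The term $-P/2$ plays the role of the negative Bregman terms of Joulani et al. (2020): it cancels the learner's second-order cost. The next two lemmas, proved in Appendices B and C, handle the iterations in which this cancellation is unavailable.

**Lemma 4 (Metric).** *In a metric step, $\Phi^+\le\Phi+\beta/2$. Under (8), the number of metric steps with $\varepsilon_t\ge\varepsilon$ among the first $S$ iterations is, on every sample path, at most*

$$2n+\frac{16}{\gamma\beta}\sum_{t\le S}Z_t .$$

**Lemma 5 (Repair).** *Let $M$ be the number of calls made in an iteration with a repair step, including $g$ and $g'$. Then $M\le7n$ and*

$$\mathbb E'[\Phi^+-\Phi+c\beta M]\le O(r).$$

Together, the three lemmas give the main result, proved in Appendix A.

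**Theorem 6.** *There are absolute constants $\gamma,C>0$ such that the following holds. Assume (4), (7), (8) and $|\log(\varepsilon/\varepsilon_1)|\le n$.*

*(i) If Algorithm 1 is stopped as soon as $A\ge K/\varepsilon$, then it makes at most $Cn$ calls in expectation, and*

$$\mathbb E[\ell(\bar x)]-\ell(x^*)\le C\varepsilon .$$

*(ii) If it is instead stopped after the first iteration that brings the number of calls to at least $8Cn$, then it always makes $O(n)$ calls, and $\Delta(\bar x)=O(\varepsilon)$ with probability at least $3/4$. This rule does not use $\varepsilon$, $H$ or $\delta$.*

To obtain (3), take $\delta=0$ and $n=T$, and let $\varepsilon_{\min}=\varepsilon_1=\varepsilon$ be $\gamma^{-2}$ times the sum in (3). The only information about $H$ needed for this is an upper bound on the scalar $\Lambda_K$.

## 4. Applications

### 4.1. Faster Rates under a Fixed Budget

We first turn the expected number of calls in Theorem 6(i) into a hard budget.

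**Corollary 7.** *Assume (4) with $\delta=0$ and $\lambda_i\le ai^{-\kappa}$, where $a$, $\kappa\ge0$ and $\sigma$ are known. There are methods that always use at most $T$ calls and return $\hat x\in\mathcal X$ with the following guarantees.*

*(i) For any noise of variance at most $\sigma^2$,*

$$\mathbb E\Delta(\hat x)=O_\kappa\Big(\frac{aD^2}{T^{2+\kappa/2}}+\frac{\sigma D}{\sqrt T}\Big).$$

*(ii) If also $\sigma_\infty\le\sigma/\sqrt T$, then*

$$\mathbb E\Delta(\hat x)=O_\kappa\Big(\frac{aD^2}{T^{2+\kappa}}+\frac{\sigma D}{\sqrt T}\Big).$$

**Remark 1.** The choice $(a,\kappa)=(L,0)$ gives (2), and $(\operatorname{tr}H,1)$ gives the last two rows of Table 1. The noise term cannot be improved in general (Nemirovsky and Yudin, 1983). When $\lambda_i=ai^{-\kappa}$ and $d$ is large, the first term in (ii) has the order of the classical exact-gradient lower bound for deterministic methods, applied within the top $O(T)$ eigendirections of $H$.

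**Remark 2.** Suppose that $W$ samples are split into $T$ mini-batches, so that the noise term is $\sigma D/\sqrt W$. For fixed problem constants, (2) reaches this statistical limit with $T$ of order $W^{1/4}$ sequential rounds. Under a trace bound, Corollary 7(i) needs only order $W^{1/5}$, independently of $d$.

*Proof of Corollary 7.* In case (i), set $K=\sqrt n$ and $b=2+\kappa/2$. In case (ii), set $K=n$ and $b=2+\kappa$. By (6), for every $n\le T$ the choice

$$\varepsilon_{\min}=\varepsilon_1=\varepsilon=\varepsilon(n):=2\gamma^{-2}\big(\kappa^\kappa aD^2n^{-b}+\sigma Dn^{-1/2}\big)$$

satisfies (7) and (8).

Let $k\ge0$ be the largest integer with $2^{b+2}C2^k\le T-1$. For $j=0,\dots,k$, make an independent attempt as in Theorem 6(i) with $n=2^{k-j}$, and abort it if it would exceed $2^{b+1}Cn$ calls. Return the output of the first attempt that finishes.

By Markov's inequality, attempt $j$ is reached with probability at most $2^{-j(b+1)}$. Given that it is reached, it contributes at most $C\varepsilon(2^{k-j})\le C2^{jb}\varepsilon(2^k)$ to the expected error. These contributions sum to at most $2C\varepsilon(2^k)$.

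If all attempts are aborted, or if no such $k$ exists, query $g$ at $x_1$ and return $\hat x\in\arg\min_{\mathcal X}\{\langle g,\cdot\rangle+\phi\}$. Then $\Delta(\hat x)\le\langle f'(\hat x)-g,\hat x-x^*\rangle$. Since (4) makes $f'$ Lipschitz with constant $\lambda_1\le a$, this has expectation at most $aD^2+\sigma D$. All attempts are aborted with probability at most $2^{-kb}$, and $2^k=\Theta_\kappa(T)$. If no $k$ exists, then $T=O_\kappa(1)$. In both cases the fallback is within the claimed bound. ∎

### 4.2. Unknown Smoothness

The stopping rule of Theorem 6(ii) does not depend on $(H,\delta)$. We may therefore optimize over this pair in the analysis, as in the universal methods of Nesterov (2015).

**Corollary 8.** *Let $f$ be convex on $\mathbb R^d$, and suppose that $\|f'(x)-f'(y)\|_{H^{-1}}\le\|x-y\|_H^\nu$ for all $x\ne y$, where $H$ and $\nu\in[0,1]$ are unknown. Put*

$$E=\frac{(\Lambda_{\sqrt n}(H)D^2)^{(1+\nu)/2}}{n^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt n}.$$

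*Run the method of Theorem 6(ii) with $K=\sqrt n$ and $\varepsilon_{\min}=2\gamma^{-2}\sigma D/\sqrt n$. If $\varepsilon_1\ge\varepsilon_{\min}$ is within a factor $e^n$ of $2\gamma^{-2}E$, then $O(n)$ calls give error $O(E)$ with probability at least $3/4$.*

*Proof.* Fix $\delta>0$ and let $H_\delta=\delta^{-(1-\nu)/(1+\nu)}H$. Write $B_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. Integration and Young's inequality give

$$B_f(x,y)\le\frac{\|x-y\|_H^{1+\nu}}{1+\nu}\le\tfrac12\big(\|x-y\|_{H_\delta}^2+\delta\big).$$

Let $z=f'(x)-f'(y)$. Applying this upper bound around $x$ gives

$$0\le B_f(x-H_\delta^{-1}z,\,y)\le B_f(x,y)-\tfrac12\|z\|_{H_\delta^{-1}}^2+\delta/2 .$$

Adding the same inequality with $x$ and $y$ exchanged proves (4) for $(H_\delta,\delta)$.

Now take $\delta=(\Lambda_K(H)D^2/n^3)^{(1+\nu)/2}$. Then $\Lambda_K(H_\delta)D^2/n^2$ and $n\delta$ both equal the first term of $E$. Apply Theorem 6(ii) with $\varepsilon=2\gamma^{-2}E$. ∎

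## 5. Conclusions

Occasional cuts allow accelerated averaging to benefit from the spectrum of an unknown smoothness matrix while keeping the optimal noise term.

The improvement concerns oracle calls in Euclidean geometry. The method integrates log-concave densities, takes proximal steps in a matrix norm, and has large constants, so we make no claim about running time. It needs a bounded domain. It also needs an upper bound on the noise, which the universal method of Joulani et al. (2020, Theorem 5) does not. We have not shown that the third term of (3) is optimal. Determining the best such term, and adapting to the noise level, are natural next steps.

## A. Proof of Theorem 6

Let $\tau$ be the number of iterations needed to reach $A\ge K/\varepsilon$. Fix an integer $t_0$ and let $S=\min\{\tau,t_0\}$, which is a bounded stopping time. Among the first $S$ iterations, let $S_0$ be the number of averaging and metric steps, and let $M_{\rm rep}$ be the total number of calls in the other iterations. Then $S\le S_0+M_{\rm rep}$, and the total number of calls is at most $3S_0+M_{\rm rep}$.

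**Averaging and metric steps.** Choose $\hat\varepsilon\in[\varepsilon,2\varepsilon)$ so that $j_t=\log_2(\varepsilon_t/\hat\varepsilon)$ is an integer for all $t$. By assumption, $|j_1|=O(n)$.

A metric step with $j_t<0$ decreases $|j_t|$ by one. So does an averaging step with $j_t>0$, because $\hat\varepsilon\ge\varepsilon_{\min}$. The other metric and averaging steps increase $|j_t|$ by at most one, and repair steps leave it unchanged. Hence

$$S_0\le|j_1|+2\,\#\{\text{metric steps with }j_t\ge0\}+2\,\#\{\text{averaging steps with }j_t\le0\}.$$

In an averaging step with $j_t\le0$, one of the two constraints on $\alpha$ is tight. Therefore either

$$A'-A\ge\frac{K}{2n\varepsilon}\qquad\text{or}\qquad\sqrt{A'}-\sqrt A\ge\frac{\alpha}{2\sqrt{A'}}\ge\frac1{2n}\sqrt{\frac K{2\varepsilon}} .$$

So only $O(n)$ such steps occur before $A\ge K/\varepsilon$. Lemma 4 and (9) now give

$$\mathbb ES_0\le O(n)+O(\gamma^2)\,\mathbb ES. \tag{11}$$

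**Repair steps.** Sum the potential inequalities of Lemmas 3–5 over the first $S$ iterations and use (9). The potential $\Phi_{S+1}$ after these iterations satisfies

$$\mathbb E\Phi_{S+1}+c\beta\,\mathbb EM_{\rm rep}\le K/2+\beta\,\mathbb ES_0+O(\gamma\beta)\,\mathbb ES . \tag{12}$$

Since $\Phi\ge0$ and $K=\beta n$, inequalities (11) and (12) imply

$$\mathbb ES\le\mathbb ES_0+\mathbb EM_{\rm rep}\le O(n)+O(\gamma)\,\mathbb ES .$$

Fix $\gamma$ small enough for Lemmas 3–5 and for the last coefficient to be at most $1/2$. Then $\mathbb ES$, $\mathbb ES_0$ and $\mathbb EM_{\rm rep}$ are all $O(n)$, and (12) gives $\mathbb E\Phi_{S+1}=O(K)$.

**Part (i).** Let $t_0\to\infty$. By monotone convergence, the expected number of calls is $O(n)$, and in particular $\tau$ is finite almost surely. By Fatou's lemma, $\mathbb E\Phi_{\tau+1}=O(K)$. At termination, $\Delta(\bar x)\le\varepsilon\Phi_{\tau+1}/K$, which proves (i).

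**Part (ii).** An iteration uses at most $7n$ calls, so the total is at most $(8C+7)n$. The weight $A$ never decreases. By (i) and Markov's inequality, the final weight is therefore at least $K/\varepsilon$ with probability at least $7/8$.

The run has $O(n)$ iterations. By Lemmas 3–5 and (9), each increases $\Phi$ by $O(\beta)$ in conditional expectation. The final potential thus has expectation $O(K)$, and it is $O(K)$ with probability at least $7/8$. On the intersection of the two events, $\Delta(\bar x)=O(\varepsilon)$. ∎

## B. Proof of Lemma 4

**The potential.** A metric step changes $\Phi$ only through $Q$. The old $Q$ is the convolution of the new one with a centered, possibly degenerate, Gaussian. As $-\log p$ is convex, Jensen's inequality shows that $\mathbb E_Q[-\log p]$ does not increase. The determinant of $N$ is multiplied by $1+\beta$, so the entropy of $Q$ falls by $\frac12\log(1+\beta)\le\beta/2$.

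**The count.** Let $\Gamma$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\lambda_i/\Lambda_K\}$. Then

$$\log\det\Gamma\le K,\qquad \Gamma^{-1}\preceq I,\qquad \Gamma^{-1}\preceq\Lambda_KH^{-1}.$$

Consider a metric step with $\varepsilon_t\ge\varepsilon$. The two constraints on $\alpha$, together with (8), give

$$\eta\ge\frac{\gamma n^2\varepsilon}{D^2}\ge\frac{\Lambda_K}\gamma,\qquad \frac{A'}\eta\Lambda_K\delta\le\frac{\beta D^2\Lambda_K\delta}{\gamma n\varepsilon^2}\le\gamma^3\beta .$$

Write $h=\bar h+\xi'-\xi$, where $\bar h=f'(w)-f'(y)$. Then $\|\bar h\|_*\le\|h\|_*+\sqrt{2Z}$, and the condition in line 4 gives $P\le8\|h\|_*^2$. By (4),

$$\frac{A'}\eta\|\bar h\|_{\Gamma^{-1}}^2\le\frac{\Lambda_K}{\eta}A'\langle\bar h,s\rangle+\gamma^3\beta\le\gamma\|\bar h\|_*\sqrt P+\gamma^3\beta\le\gamma\big(5\|h\|_*^2+2Z\big)+\gamma^3\beta .$$

Also, $(A'/\eta)\|\xi'-\xi\|_{\Gamma^{-1}}^2\le2Z$ and $\|h\|_*^2>\gamma\beta$. For $z=h/\|h\|_{N^{-1}}$, it follows that

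$$\|z\|_{\Gamma^{-1}}^2=\frac{(A'/\eta)\|h\|_{\Gamma^{-1}}^2}{\|h\|_*^2}\le12\gamma+\frac{8Z}{\gamma\beta}. \tag{13}$$

Suppose that there are $k$ such steps among the first $S$ iterations. Build $\tilde N=I+\beta\sum zz^\top$ from these steps only. At all times $\tilde N\preceq N$, so each of them multiplies $\det\tilde N$ by at least $1+\beta$. Using $\beta\le1$, concavity of $\log\det$, and $\operatorname{tr}\Gamma^{-1}\le d$, we get

$$k\beta\log2\le\log\det\tilde N\le\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}\tilde N)-d\le K+\beta\sum\|z\|_{\Gamma^{-1}}^2 .$$

Insert (13). For $\gamma\le1/64$ we have $\log2-12\gamma\ge1/2$, and the claim follows. ∎

## C. Proof of Lemma 5

All expectations in this appendix are conditional on the information up to $g'$. Define

$$m=\alpha\langle\bar G,x-y\rangle-\frac{AP}{2A'},\qquad \mu=\rho+\min\{m_+,1\}\le 2 .$$

By (9), $\hat m_j$ has mean $m$ and variance at most $\gamma^42^{-j}$. Since $\alpha(x-y)=A(y-\bar x)$, inequality (10) at $u=\bar x$ and at $u=x^*$ gives

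$$A\big(\ell(w)-\ell(\bar x)\big)\le m+r,\qquad \alpha\langle\bar G,x-x^*\rangle\ge m+P/2-r . \tag{14}$$

By convexity, a descent therefore changes $\Phi$ by at most $q(m+r)$.

### C.1. The effect of a cut

We show that, conditionally on a cut being made,

$$\mathbb E[\Phi^+-\Phi]\le-\frac1{128}+\omega m_-+O\Big(\frac r{\rho\mu}\Big). \tag{15}$$

Let $z(u)=\omega\alpha\langle G(\hat g),x-u\rangle$ and $\bar z(u)=\omega\alpha\langle\bar G,x-u\rangle$. The last batch is fresh and has size at least $\rho^{-2}$. Both $p$ and $Q$ have covariance at most $vI$ and mean in $\mathcal X$. So (9) gives

$$\mathbb E\,\mathbb E_p(z-\bar z)^2=O(\gamma^4),\qquad \mathbb E\,\mathbb E_Q(z-\bar z)^2=O(\gamma^4). \tag{16}$$

Put $\psi(z)=\min\{1,e^{z-1/32}\}$. By Lemma 2,

$$\Phi^+-\Phi\le\log\mathbb E_p\psi(z)+\mathbb E_Q\big(\tfrac1{32}-z\big)_+ .$$

We bound the two terms in turn.

**The first term.** Under $p$, the variable $\bar z$ is centered and log-concave, or identically zero. Let $\zeta=1-\mathbb E_p\psi(\bar z)$. By Lemma 1(a),

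$$\zeta\ge(1-e^{-1/32})/e\ge1/96 .$$

If $Z\le\rho^2$, we can say more. The condition in line 5 is false, so Lemma 1(c) gives $\operatorname{sd}_p(\bar z)\ge\omega(\rho/16-\sqrt{\gamma Z})\ge16$ for $\gamma\le2^{-10}$. By Lemma 1(a), $\bar z\le-1$ then has probability at least $1/e-1/16$. Hence

$$\zeta\ge(1/e-1/16)(1-1/e)\ge1/6\qquad\text{if }Z\le\rho^2 .$$

Since $\psi$ is 1-Lipschitz and $\log t\le t-1$, (16) yields

$$\mathbb E\log\mathbb E_p\psi(z)\le-\zeta+O(\gamma^2).$$

**The second term.** For $u\sim Q$, let $W=\bar z(x^*)-z(u)$. The variance of $\bar z$ under $Q$ is $\gamma\omega^2\|\bar G\|_*^2$, and

$$\|\bar G\|_*^2\le3\big(\|h\|_*^2+P+Z\big)\le4(P+r).$$

The batch error is centered, so (16) gives $\mathbb EW^2\le4\gamma\omega^2(P+r)+O(\gamma^4)$.

Set $b=1/32+\omega(P+m_+)/2$. By (14),

$$\big(\tfrac1{32}-z\big)_+\le\big(\tfrac1{16}-\tfrac12\omega m_+\big)_++\omega m_-+\omega r+(W-b)_+ ,$$

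and $(W-b)_+\le W^2/(4b)$. We need two estimates of the resulting ratios.

- $\omega^2P/b=O(1)$. If $\rho<1$, this follows from $P\le\rho^2$ and $b\ge1/32$. If $\rho=1$, it follows from $b\ge\omega P/2$.
- $\omega^2r/b=O(r/(\rho\mu))$, because $b\ge2^{-14}\omega\mu$.

Also $\omega r=O(r/(\rho\mu))$, since $\mu\le2$. Adding the bounds on the two terms, we obtain

$$\mathbb E[\Phi^+-\Phi]\le-\zeta+\big(\tfrac1{16}-\tfrac12\omega m_+\big)_++\omega m_-+O(\gamma)+O\Big(\frac r{\rho\mu}\Big).$$

If $\omega m_+\ge1/8$ or $Z\le\rho^2$, the first two terms sum to at most $-1/96$. Otherwise $\mu\le2\rho$ and $r\ge2\rho^2$, so $r/(\rho\mu)\ge1$ and the second term is absorbed by the last. Taking $\gamma$ small proves (15).

### C.2. The sequential test

For the analysis, draw all test batches in advance, independently of $U$. Let $\pi_j$ be the probability of passing tests $0,\dots,j$, so that $\pi=\pi_J$ is the probability of a cut.

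Since $\rho\ge2^{-J/2}$, we have $\theta_j\ge\vartheta2^{-j/2}2^{(J-j)/4}$. For small $\gamma$, this gives $\mathbb E|\hat m_j-m|\le\theta_j$. By Chebyshev's inequality, it also gives

$$\mathbb P\big(\exists j:|\hat m_j-m|>\theta_j\big)\le\frac{\gamma^4}{\vartheta^2}\sum_{j\le J}2^{-(J-j)/2}\le\frac12 .$$

Integrating over $U$, we conclude that

$$\pi_j\le\min\{m_+,1\}+3\theta_j,\qquad \pi\ge\tfrac12\min\{1,(m+\vartheta\rho)_+\}. \tag{17}$$

In particular, $\pi=O(\mu)$. The expected number of calls made by Algorithm 2 is at most

$$1+\sum_{j\le J}2^{j+1}\pi_j=O(\mu/\rho^2). \tag{18}$$

### C.3. Progress per call

By (14), (15) and $\pi=O(\mu)$, one run of Algorithm 2 changes $\Phi$ in expectation by at most $\Xi+O(r/\rho)$, where

$$\Xi=-\frac\pi{128}+\pi\omega m_-+(1-\pi)qm .$$

We claim that $\Xi\le-c'\mu$ for an absolute constant $c'>0$. There are three cases.

- **$m<0$.** Here $\mu=\rho$ and $\pi\le3\vartheta\rho$, so $\pi\omega\le q/4$ and $\pi\le1/2$. Thus $\Xi\le-\pi/128-q|m|/4$. The claim follows because (17) gives $2\pi+|m|\ge\vartheta\rho$.
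- **$0\le m\le2$.** Here (17) gives $\pi\ge m/4$, so $qm\le\pi/256$ and $\Xi\le-\pi/256$. It also gives $\pi\ge\vartheta\mu/4$.
- **$m>2$.** Here $\pi\ge1/2$. A test can fail only if $|\hat m_j-m|>m/2$, so $1-\pi\le8\gamma^4/m^2$. Hence $(1-\pi)qm\le4q\gamma^4\le\pi/256$, and $\Xi\le-1/512$.

Algorithm 2 is run with probability $\rho$. Using (18) and $\mu\ge\rho$, we get

$$\mathbb E'[\Phi^+-\Phi]\le-c'\rho\mu+O(r),\qquad \mathbb E'M\le2+O(\mu/\rho)=O(\mu/\rho).$$

Since $\beta\le\rho^2$, we have $\beta\,\mathbb E'M=O(\rho\mu)$. This proves the inequality of the lemma for a sufficiently small absolute $c$. Finally, $M\le1+3\cdot2^J\le1+6/\beta\le7n$. ∎
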